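# A Counting Proof of the No-Regret Property of Shannon Entropy Regularized Neural Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract— This paper gives a short proof of the regret bound and the no-regret property of SERN, the softmax contextual bandit algorithm of Lee, Choy, Choi, Kee, and Oh. The proof rests on the fact that an arm leaves each value of its pull count at most once. It uses no martingale, tail bound, or reward gap. For the published algorithm, it reduces the estimation term from $O(T^{(1+3p)/2})$ to $O(T^{(1+p)/2})$, removes two other terms, and extends the no-regret range from $p<1/3$ to $p<1$. The published bound also has a free scale $\alpha_0$, which equals one in the algorithm. We prove that bound for every $\alpha_0\ge 1/3$, and show that for each smaller $\alpha_0$ it is false for some $p$.**

## I. Introduction

A robot that learns to grasp online must try uncertain grasps without wasting too many trials. Lee et al. [1] addressed this problem with Shannon entropy regularized neural contextual bandits (SERN), which draws a grasp from a softmax distribution over predicted success probabilities. Their main result is an explicit regret bound [1, Theorem 4], from which the no-regret property follows [1, Theorem 5].

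The proof laid out in [1, Sec. V] has several stages. A submartingale is built from the pull count of each arm, and an exponential tail bound is derived for it. The regret is then split into four terms. Two are controlled by the tail bound. A third, the probability of misidentifying the best arm, also requires a reward gap.

However, the regret depends on the counts only through a sum over all rounds. Hence, it is enough to know how long an arm stays at each count, and concentration at a given round is unnecessary. In this paper, we turn this observation into a proof consisting of one counting estimate and one comparison of policies. The complete argument is in Section V. Section VI, on which it does not depend, treats the small values of $\alpha_0$ for which the published statement needs correction, and examines the error assumption.

## II. Related Work

We know of no proof of the SERN bound other than that of [1]. Our comparison is with the argument described in that paper, since its supplement was not available to us. The tools used here are standard, and our contribution is to show that they suffice.

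### A. Softmax Exploration

Singh et al. [2] used a lower bound on softmax probabilities to obtain persistent exploration at a slowly decreasing temperature. Cesa-Bianchi et al. [3] combined such a bound with Chernoff inequalities and a reward gap. They also showed that cooling too quickly can starve the best arm and cause linear regret. Sections VI-A and VI-B adapt their gap argument and their starvation idea. More recently, Wang et al. [4] analyzed softmax sampling with least squares estimates. They consider a regularized regret with independent contexts, whereas [1] considers the ordinary regret with arbitrary contexts.

### B. Counting Arguments in Bandit Problems

Grouping rounds by the pull count of an arm is a familiar device. In particular, Agrawal and Goyal [5] charge rounds to pulls of the best arm at the price of an inverse probability, and [3] reuses their method. Inequality (4) below is an elementary form of this idea.

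## III. Background and Problem Formulation

There are $K\ge2$ arms and $T\ge2$ rounds. In round $t$, the learner sees a context $s_t$, pulls an arm $a_t$, and receives a reward with mean $r_{a_t}(s_t)\in[0,1]$. Let $a_t^\star$ maximize $r_a(s_t)$. The expected cumulative regret is

$$\mathcal R_T:=\sum_{t=1}^T\mathbb E\left[r_{a_t^\star}(s_t)-r_{a_t}(s_t)\right],$$

and an algorithm is no regret if $\mathcal R_T/T\to0$. In [1], the maximum over arms is written outside the expectation. That quantity is at most $\mathcal R_T$, and the two agree in all examples below.

Let $N_a(t)$ be the number of pulls of $a$ in the first $t$ rounds, and let $\hat r_t(a):=\hat r_a(s_t;\theta_{t-1})$ be the current prediction of the network. We write

$$M_t(a):=N_a(t-1)+1,\qquad e_t(a):=|r_a(s_t)-\hat r_t(a)|.$$

## IV. The SERN Algorithm and Its Published Bound

Given the past and $s_t$, SERN draws $a_t$ from

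$$\pi_t:=\arg\max_\pi\Big\{\sum_a\pi(a)\hat r_t(a)+\alpha S(\pi)\Big\},\quad\text{that is,}\quad \pi_t(a)=\frac{e^{\hat r_t(a)/\alpha}}{\sum_b e^{\hat r_t(b)/\alpha}},\tag{1}$$

where $S(\pi)\in[0,\ln K]$ is the Shannon entropy. The coefficient is $\alpha=\alpha_0/\ln(T^p)$ with $\alpha_0,p>0$. Algorithm 1 of [1] takes $\alpha_0=1$ and $p<1/3$.

The bound stated in [1, Theorem 4] is $\mathcal R_T\le B_T$, where

$$B_T:=\frac{C_0}{c_0^{3/2}}T^{\frac{3p+1}{2}}+\sum_{i=1}^2\frac{C_i}{1-\exp(-c_0^2d_iT^{-2p})}+\frac{\alpha_0T\ln K}{\ln(T^p)}.\tag{2}$$

The constants are $c_0=e^{-1/\alpha_0}$, $C_0=2^{7/2}K^{3/2}\beta$, $C_1=2\beta K$, $C_2=2(K-1)e^{(\beta/\Delta_2)^2-1/4}$, $d_1=1/(32K^2)$, and $d_2=1/(8K^2)$. Here $\beta$ is the error constant introduced below, and $\Delta_2>0$ is the smallest gap, over all contexts, between the best and second best mean rewards.

## V. Theoretical Analysis

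We first bound the total estimation error of a single arm, and then compare the softmax policy with the best arm.

### A. Assumption

**Assumption 1** (Error Bound)**.** *The predictions lie in $[0,1]$, and there is $\beta>0$ such that, for every round $t$ and arm $a$,*

$$\mathbb E\left[e_t(a)\mid M_t(a)\right]\le\beta\,M_t(a)^{-1/2}.\tag{3}$$

Inequality (3) is [1, Assumption 3] at the current context: given that an arm has $n$ samples, its expected error is at most $\beta/\sqrt{n+1}$. This section uses only the expectation of (3), which is the form that appears in [1, Theorem 3]. The range $[0,1]$ is also implicit in [1], where the predictions are success probabilities and [1, Theorem 1] relies on this range. The other two assumptions of [1], a positive gap and minimal training error, are not needed here.

### B. Exploration Ratio

**Theorem 1.** *Let $c:=e^{-1/\alpha}/K$. For every arm $a$,*

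$$\sum_{t=1}^T\mathbb E\left[M_t(a)^{-1/2}\right]\le\min\left\{T,\;3\sqrt{T/c}\right\}.$$

*Proof.* The bound $T$ holds because $M_t(a)\ge1$. Fix $n\ge1$. The event $\{M_t(a)=n,\ a_t=a\}$ says that the $n$th pull of $a$ occurs in round $t$. These events are disjoint for different $t$, so

$$\sum_{t=1}^T\mathbb E\left[\pi_t(a)\mathbf 1\{M_t(a)=n\}\right]=\sum_{t=1}^T\mathbb P\left(M_t(a)=n,\ a_t=a\right)\le1.\tag{4}$$

Since the predictions lie in $[0,1]$, (1) gives $\pi_t(a)\ge c$. Hence $\sum_t\mathbb P(M_t(a)=n)\le1/c$. Separating the values $n\le cT$ from the larger ones, we obtain

$$\sum_{t=1}^T\mathbb E\left[M_t(a)^{-1/2}\right]\le\frac1c\sum_{1\le n\le cT}\frac1{\sqrt n}+\frac{T}{\sqrt{cT}}\le3\sqrt{T/c},$$

where we used $\sum_{1\le n\le x}n^{-1/2}\le2\sqrt x$. ∎

In words, an arm spends at most $1/c$ rounds at each count in expectation, so few rounds are played with a poorly trained estimator.

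### C. Upper Bounds for Expected Cumulative Regret

**Theorem 2.** *Under Assumption 1, for every $\alpha>0$,*

$$\mathcal R_T\le\alpha T\ln K+\beta K\min\left\{T,\;3\sqrt{KTe^{1/\alpha}}\right\}.$$

*Proof.* Comparing $\pi_t$ in (1) with the point mass at $a_t^\star$ gives $\hat r_t(a_t^\star)-\sum_a\pi_t(a)\hat r_t(a)\le\alpha\ln K$. On the left side, each $\hat r_t(a)$ has a coefficient in $[-1,1]$. Replacing the predictions by the true means therefore gives

$$r_{a_t^\star}(s_t)-\sum_a\pi_t(a)r_a(s_t)\le\alpha\ln K+\sum_ae_t(a).\tag{5}$$

Take expectations, sum over $t$, and apply (3) and Theorem 1 to each arm. ∎

The first term is the price of regularization, and the second is the price of estimation. The results of [1] now follow by substitution.

**Theorem 3.** *Let $\alpha=\alpha_0/\ln(T^p)$. Under Assumption 1,*

$$\mathcal R_T\le3\beta K^{3/2}\,T^{\frac12+\frac{p}{2\alpha_0}}+\frac{\alpha_0T\ln K}{\ln(T^p)}.\tag{6}$$

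*In particular, $\mathcal R_T/T\to0$ whenever $p<\alpha_0$. Moreover, if $\alpha_0\ge1/3$ or $p\ge1/3$, then $\mathcal R_T\le B_T$ for every $T\ge2$.*

*Proof.* Substituting $e^{1/\alpha}=T^{p/\alpha_0}$ in Theorem 2 gives (6), and hence the limit. The first term of (2) is at least $3\beta K^{3/2}T^{(3p+1)/2}$. This dominates the first term of (6) if $\alpha_0\ge1/3$, and it dominates $\beta KT$ if $p\ge1/3$. The two middle terms of (2) are positive. ∎

Taking $\alpha_0=1$ proves Theorems 4 and 5 of [1] for the published algorithm, with a smaller constant and a smaller exponent.

## VI. Scope of the Published Statement

Theorem 3 establishes the published bound unless both $\alpha_0$ and $p$ are below $1/3$. We now examine that region, and then the form of Assumption 1. Throughout, $q:=p/\alpha_0$, so that $e^{1/\alpha}=T^q$.

### A. Small Regularization with a Reward Gap

**Theorem 4.** *Suppose that Assumption 1 holds, $\Delta_2>0$, and $\alpha_0\ge p$. With $\eta:=\Delta_2/4$,*

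$$\mathcal R_T\le KT^{1-2\eta q}+K^2T^{1-\eta}+(K\beta/\eta)\,T^{1-\eta/2}.$$

*Hence, for fixed $K$, $\beta$, and $\Delta_2$, SERN is no regret and $\mathcal R_T\le B_T$ for all large $T$.*

*Proof.* Note that $q\le1$ and $\eta\le1/4$. Let $c':=T^{-(1-2\eta)}/K$, and call arm $a$ *flagged* in round $t$ if $e_t(a)>\eta$ and $\pi_t(a)\ge c'$.

Consider a round with no flagged arm. An arm $b$ with the largest prediction has $\pi_t(b)\ge1/K\ge c'$, so $e_t(b)\le\eta$. If $b\ne a_t^\star$, then $\hat r_t(b)\le1-3\eta$, and (1) gives $\pi_t(a_t^\star)\ge c'$. In either case, $e_t(a_t^\star)\le\eta$. Each suboptimal arm $a$ has either $\pi_t(a)<c'$ or $e_t(a)\le\eta$, and the latter implies $\hat r_t(a)\le\hat r_t(a_t^\star)-2\eta$. Both alternatives give $\pi_t(a)\le T^{-2\eta q}$. Thus, such rounds contribute at most $KT^{1-2\eta q}$ in total.

Every other round contributes at most one. By (4), the expected number of rounds in which $a$ is flagged and $M_t(a)\le T^\eta$ is at most $T^\eta/c'=KT^{1-\eta}$. By (3) and Markov's inequality, the expected number in which $a$ is flagged and $M_t(a)>T^\eta$ is at most $(\beta/\eta)T^{1-\eta/2}$. Summing over arms proves the bound. It is $o(T/\ln T)$, so it is eventually below the last term of (2). ∎

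### B. Counterexamples

**Theorem 5.** *Let $p<1/3$. There are problems satisfying Assumption 1 and all three assumptions of [1] with the following properties.*

*(a) If $\alpha_0<p$, one fixed problem has $\liminf_T\mathcal R_T/T>0$, while $B_T=o(T)$.*

*(b) If $\alpha_0=p$, then for arbitrarily large $T$ some problem has $\mathcal R_T>B_T$.*

*Proof.* Let $s_t=t$, and take deterministic rewards $r_1=1$ and $r_a=1-\Delta$ for $a\ne1$. The suboptimal arms are predicted exactly. With fewer than $m$ samples, the estimator of arm 1 predicts one on its training contexts and zero elsewhere. With $m$ or more samples, it is exact. The training error is zero, the gap is $\Delta$, and the error bound holds surely at every context with $\beta=2\sqrt m$.

Until its $m$th pull, arm 1 is drawn with probability at most $\rho:=T^{-q(1-\Delta)}/(K-1)$. A union bound over the times of its first $m$ pulls gives $\mathbb P(N_1(T)\ge m)\le(T\rho)^m/m!$. Hence, for $m\le T$,

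$$\mathcal R_T\ge\Delta(T-m)\left(1-(T\rho)^m/m!\right).\tag{7}$$

On the other hand, $(1-e^{-x})^{-1}\le1+1/x$ for $x>0$, so

$$B_T=\alpha T\ln K+O\left(\beta K^{3/2}T^{\frac{3p+1}2}+\big(\beta+e^{(\beta/\Delta)^2}\big)K^3T^{2p}\right),\tag{8}$$

where the implied constant depends only on $\alpha_0$.

For (a), take $K=2$, $m=1$, and $0<\Delta<1-1/q$. Then $T\rho\to0$, and (7) and (8) give the claim.

For (b), fix $\Delta=1/k<(1-3p)/3$ with $k$ an integer. Let $K\to\infty$, with $T=(2K)^k$ and $m=\lceil\sqrt{\ln T}\rceil$. Then $T\rho=2K/(K-1)\le4$, so (7) gives $\mathcal R_T\ge\Delta T-o(T/\ln T)$. Both $\beta$ and $e^{(\beta/\Delta)^2}$ are $T^{o(1)}$, and $K=T^\Delta/2$. Therefore (8) gives $B_T=\Delta T-(\ln2+o(1))\,T/\ln T$, which is eventually smaller. ∎

Consequently, the published inequality holds for all $p$ exactly when $\alpha_0\ge1/3$. For $p<1/3$, the assumptions of [1] imply no regret exactly when $\alpha_0\ge p$. Part (b) shows that the restriction to large $T$ in Theorem 4 cannot be dropped in general. We do not determine which individual pairs $p<\alpha_0<1/3$ satisfy the published inequality at every horizon.

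### C. Form of the Error Assumption

Assumption 1 makes two conventions of [1] explicit, and the theorem is false if either is dropped.

First, the predictions must have a bounded range. In the example above with $K=2$ and $m=1$, replace the prediction zero by $-1/q$ and take $\beta=2+1/q$. Arm 1 is then pulled within $T$ rounds with probability at most $T^{-q(1-\Delta)}$, so the regret is linear for every $\alpha_0$.

Second, the error bound must apply at the current sample size. One might instead require it only for the estimator formed after the $n$th pull, for each fixed $n$ and fixed context. (To define all these estimators, continue the run beyond $T$ with the same $\alpha$.) With arbitrary contexts, as allowed in [1], this does not imply no regret.

To see this, let $K=2$, $s_t=t$, $r_1=1$, $r_2=0$, and $\alpha\le1/\ln3$. Arm 1 is predicted exactly. Draw a seed $U$ uniformly from $[1/4,1/2]$, and let $\tau_n$ be the time of the $n$th pull of arm 2, with $\tau_0=0$. After that pull, predict $1+\alpha\ln\frac{U}{1-U}\in[0,1]$ for arm 2 on the window $(\tau_n,\tau_n+L_n]$, where $L_n=\lceil\sqrt{n+1}\rceil$, and predict zero elsewhere. Once a window passes without a pull, all later estimators predict zero everywhere.

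The training error is zero, and inside a window arm 2 is drawn with probability $U$. For $k\ge n\ge1$, the probability that $\tau_n=k$ with no earlier window missed is at most

$$4\int_0^1\binom{k-1}{n-1}u^n(1-u)^{k-n}\,du=\frac{4n}{k(k+1)}\le\frac4{n+1}.$$

At any fixed context, the $n$th estimator thus has expected error at most $4L_n/(n+1)\le8/\sqrt{n+1}$, and this also holds for $n=0$. However, with probability at least $\zeta:=\prod_{n\ge0}(1-(3/4)^{L_n})>0$, no window is ever missed. Hence $\mathcal R_T\ge\zeta T/4$.

The fixed-$n$ requirement does suffice if each context is drawn from a law $\mu$ independently of the past, and an arm's estimator changes only when that arm is pulled. Let $\bar e_n$ be the $\mu$-average error of the $n$th estimator of arm $a$. The counting behind (4) gives

$$c\sum_{t=1}^T\mathbb E[e_t(a)]\le\mathbb E\sum_{t=1}^T\mathbf 1\{a_t=a\}\,\bar e_{N_a(t-1)}\le\sum_{n=0}^{T-1}\mathbb E[\bar e_n]\le2\beta\sqrt T.$$

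By (5), $\mathcal R_T\le\alpha T\ln K+2\beta K^2T^{1/2+q}$, which is $o(T)$ for the published algorithm.

## VII. Conclusion

We have derived the regret bound and the no-regret property of SERN from two facts. Entropy regularization costs at most $\alpha\ln K$ per round, and an arm spends at most $Ke^{1/\alpha}$ rounds at each count in expectation. The resulting bound is stronger than the published one and does not involve the reward gap. We have also shown that $\alpha_0\ge1/3$ is the exact range in which the published inequality holds for every $p$.
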